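# CLASSIFYING UNDISTORTED HALLUCINATION-LIKE STIMULI IN MEXICAN HAT NEURAL FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly excitable neural field driven by a funnel or a tunnel pattern responds with the same black and white picture. We ask which other stimuli have this property. We work in the contraction regime, with a fixed difference of Gaussians kernel and an odd sigmoid in a class containing tanh. Among the spontaneous patterns of the field, periodic or quasi-periodic, exactly five families keep their picture for a set of contrasts and excitabilities of positive measure: stripes, rectangles and three triangular kaleidoscopes. This rests on a rigidity theorem: a contour that stays in place for all contrasts and excitabilities lies on straight lines across which the stimulus is odd. The theorem covers trigonometric polynomials, under a frequency condition that is automatic unless inhibition dominates, and all other continuous doubly periodic stimuli, under a generic non-resonance condition. It fails for a linear response function.

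## 1. Introduction

Geometric visual hallucinations are classically modelled as spontaneous patterns of a neural field describing the primary visual cortex V1 [1, 2]. Tamekue, Prandi and Chitour [3] proposed to use such patterns as inputs $I$ of the Amari equation

$$\partial_t a=-a+\mu\,\omega*f(a)+I, \tag{1}$$

with an excitability $\mu$ small enough for the activity to converge to a unique stationary state $\Psi_\mu(I)$. The percept is the black and white picture given by the sign of this state. They proved that funnels and tunnels, which are sinusoidal stripes in V1, have the same zeroes as their outputs when $\mu\|\omega\|_1<1/2$. These stimuli must therefore be perturbed to induce the MacKay effect. Localised perturbations were then studied in [4, 5], and a different model was analysed near bifurcation in [6].

In this work we ask the converse question: *which contours does the field leave in place, and which stimuli does it reproduce without distortion?* To our knowledge, this has not been considered before. When $f$ is linear, every spontaneous pattern is reproduced, however curved its contours, since the output is a multiple of the input.

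For a sigmoid such as tanh and a fixed difference of Gaussians kernel, the answer is rigid. Call a zero of $I$ *persistent* if it is a zero of the output for all contrasts and excitabilities. For the two classes of stimuli defined in Section 3, we prove that the persistent zeroes are, up to isolated points, the lines across which $I$ is odd (Theorem 1). An undistorted stimulus in these classes that takes both signs is then a kaleidoscope (Theorem 2). Theorem 3 gives a converse with an explicit range of excitabilities, and this completes the classification of undistorted spontaneous patterns. Theorem 4 treats arbitrary bounded continuous stimuli, for a generic width of the kernel.

The closest rigidity results that we know are linear. Agranovsky and Quinto showed that stationary nodal curves of the wave equation are mirror lines when the data are compactly supported [7], or supported in the interior of a crystallographic domain [8]. Bourgain and Rudnick showed that a curved arc of the square torus cannot be nodal for eigenfunctions of arbitrarily large frequency [9]. We adapt their cluster argument to stimuli with infinitely many frequencies.

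These methods do not apply to spontaneous patterns, for which the linear statement is false. Instead, we expand the firing rate in powers of the contrast and continue the coefficients in $\mu$ far beyond the bifurcation point. When a high harmonic of the stimulus becomes marginally stable, a pole appears, and its residue must vanish on the persistent zeroes.

## 2. Kaleidoscopic patterns

We write $Z(u)=u^{-1}(\{0\})$ and $e_\xi(x)=e^{i\langle\xi,x\rangle}$. A *trigonometric polynomial* is a finite sum $u=\sum\hat u(\xi)e_\xi$ with arbitrary frequencies $\xi\in\mathbb R^2$. Its *spectrum* is the set where $\hat u\neq0$. We denote by $\Pi_\rho u$ the sum of the terms with $|\xi|=\rho$, and use the same notation for Fourier series. A *planform* is a trigonometric polynomial whose frequencies all have the same length, called its wavenumber.

A line is a *mirror* of $u$ if the reflection across it changes $u$ into $-u$. Under the retino-cortical map $re^{i\theta}\mapsto(\log r,\theta)$, lines of V1 correspond to rays, circles and logarithmic spirals of the visual field.

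**Remark 2.1.** If a planform vanishes on a line, this line is a mirror. Indeed, take the line to be $x_1=0$. The only possible frequencies with a given second coordinate are $(\pm\xi_1,\xi_2)$, so their coefficients are opposite, and vanish if $\xi_1=0$.

We call *tile* any of the five open sets $C$ below. Repeated reflection of $C$ in its sides tessellates the plane. The first Dirichlet eigenfunction of $C$, taken positive on $C$ and extended by odd reflections, is a planform $P_C$. These functions are classical [10, 11]. We list them up to isometries and constant factors, with $k_1,k_2,k_3$ of equal length and zero sum, and $k_4=k_1$.

| Tile $C$ | Pattern $P_C$ |
|---|---|
| strip | $\sin qx_1$ |
| rectangle | $\sin q_1x_1\,\sin q_2x_2$ |
| equilateral triangle | $\sum_j\sin\langle k_j,x\rangle$ |
| right isosceles triangle | $\sin q_1x_1\sin 2q_1x_2-\sin 2q_1x_1\sin q_1x_2$ |
| triangle with angles $\frac\pi2,\frac\pi3,\frac\pi6$ | $\sum_j\big(\cos\langle 2k_j-k_{j+1},x\rangle-\cos\langle 2k_{j+1}-k_j,x\rangle\big)$ |

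## 3. Neural fields and visual stimuli

Let $G_\sigma$ be the centred Gaussian probability density on $\mathbb R^2$ with covariance $\sigma^2\mathrm{Id}$. Throughout,

$$\omega=G_{\sigma_1}-\kappa G_{\sigma_2},\qquad 0<\sigma_1<\sigma_2,\qquad \kappa\sigma_2^2>\sigma_1^2 .$$

Then $\omega*e_\xi=W(|\xi|)e_\xi$, where

$$W(r)=e^{-\sigma_1^2r^2/2}-\kappa e^{-\sigma_2^2r^2/2}.$$

The function $W$ is strictly increasing up to a critical wavenumber $q_c>0$, and then decreases strictly to $0$. We set $\mu_0=1/\|\omega\|_1$ and $\mu_c=1/W(q_c)$. As in [3], the *spontaneous patterns* are the non-zero real planforms of wavenumber $q_c$.

The response function $f$ is odd, bounded and real-analytic, with $0<f'\le f'(0)=1$. We assume that, near $0$,

$$f^{-1}(s)=s+\sum_{j\ge3,\ j\text{ odd}}g_js^j,\qquad g_j\ge0,\quad g_3>0. \tag{2}$$

This holds for $\tanh s$, used in [3], and for $\arctan s$ and $s/\sqrt{1+s^2}$.

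Stimuli belong to the space $C_b$ of bounded continuous real functions on $\mathbb R^2$. We mainly consider two types.

**(A)** $I$ is a non-constant trigonometric polynomial, and the largest length $Q$ of its frequencies satisfies $W(2Q)>0$.

**(B)** $I$ is doubly periodic with infinite spectrum, and is *non-resonant*: $W(|\xi|)\ne W(|\xi'|)$ whenever $\xi,\xi'$ belong to the spectrum and have different lengths.

The inequality in (A) is automatic if $\kappa\le1$ or $Q\ge q_c/2$. In particular, every spontaneous pattern is of type (A). For given $I,\sigma_1,\sigma_2$, non-resonance fails for at most countably many $\kappa$.

## 4. Theoretical results

For $|\mu|<\mu_0$ and a contrast $\gamma\in\mathbb R$, the contraction principle gives, as in [3], a unique solution $a=\Psi_\mu(\gamma I)\in C_b$ of

$$a=\gamma I+\mu\,\omega*f(a). \tag{3}$$

Let $\mathcal P=(0,\mu_0)\times(0,\infty)$. The set of *persistent zeroes* is

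$$Z_*(I)=\{x:\ \Psi_\mu(\gamma I)(x)=0\text{ for all }(\mu,\gamma)\in\mathcal P\}.$$

We say that $I$ is *undistorted* if $\operatorname{sgn}\Psi_\mu(\gamma I)=\operatorname{sgn}I$ on $\mathbb R^2$ for a set of $(\mu,\gamma)\in\mathcal P$ of positive measure.

**Proposition 1.** *For $I\in C_b$, the map $(\mu,\gamma)\mapsto\Psi_\mu(\gamma I)$ is analytic from $(-\mu_0,\mu_0)\times\mathbb R$ to $C_b$. The set $Z_*(I)$ contains the mirrors of $I$ and is contained in $Z(I)$. If $I$ is undistorted, then $Z_*(I)=Z(I)$.*

*Proof.* Since $f$ extends holomorphically near every compact interval, $a\mapsto f(a)$ is analytic on $C_b$. The operator $u\mapsto\mu\omega*(f'(a)u)$ has norm less than $1$, so the analytic implicit function theorem applies to (3).

For fixed $x$, the function $\Psi_\mu(\gamma I)(x)$ therefore vanishes either identically or only on a null set. This gives the last assertion, and taking $\mu=0$ gives $Z_*(I)\subset Z(I)$. Finally, $f$ is odd and $\omega$ is radial, so by uniqueness a mirror of $I$ is a mirror of the output. ∎

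It is convenient to expand the firing rate $v=f(a)$, which is odd in $\gamma$. Write $v=\sum_{n\text{ odd}}\gamma^nv_n$ for small $\gamma$. Equations (2) and (3) give

$$v_1-\mu\omega*v_1=I,\qquad \mu\omega*v_n-v_n=N_n:=\sum_{j\ge3}g_j\sum_{n_1+\dots+n_j=n}v_{n_1}\cdots v_{n_j}\quad(n\ge3). \tag{4}$$

Here and in the recursions below, all indices are odd. Every $v_n$ vanishes on $Z_*(I)$ for $|\mu|<\mu_0$.

We call *analytic set* the common zero set of a family of real-analytic functions on $\mathbb R^2$, not all zero. By Puiseux's theorem, near each of its points $p$ such a set consists of $p$ and finitely many, possibly no, disjoint regular analytic arcs ending at $p$. If it contains a segment, it contains the whole line. Hence an analytic set with no curved arc is a locally finite union of lines and points.

We first extract the information carried by $v_1$.

**Lemma 1.** *Let $I\neq0$ be a trigonometric polynomial or a continuous doubly periodic function. For each $\nu\in\mathbb R$, the finite sum $I_\nu=\sum_{W(|\xi|)=\nu}\hat I(\xi)e_\xi$ vanishes on $Z_*(I)$. Moreover, $Z_*(I)$ is an analytic set.*

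*Proof.* The coefficients of $I$ are bounded, and $W(|\xi|)$ is absolutely summable over its spectrum. Thus

$$v_1(x)=I(x)+\sum_{\nu\ne0}\frac{\mu\nu}{1-\mu\nu}I_\nu(x),$$

and the right-hand side is meromorphic in $\mu\in\mathbb C$. If $x\in Z_*(I)$, it vanishes identically, so $I_\nu(x)=0$ for all $\nu\ne0$.

Only finitely many frequencies have length at most $q_c$. Hence there is $R>q_c$ such that $\Pi_\rho I=I_{W(\rho)}$ for $\rho>R$. At any point $x$ where all $I_\nu$ with $\nu\ne0$ vanish, we obtain

$$I(x)=\lim_{s\to0}G_s*I(x)=\sum_{\rho\le R}\Pi_\rho I(x)=I_0(x).$$

It follows that $I_0$ also vanishes on $Z_*(I)$. By (3), $Z_*(I)$ is then the common zero set of the analytic functions $I_\nu$ and $\omega*f(\Psi_\mu(\gamma I))$, for $\nu\in\mathbb R$ and $(\mu,\gamma)\in\mathcal P$. ∎

For a planform, the vanishing of the $I_\nu$ says only that $Z_*(I)\subset Z(I)$, so we turn to higher orders. Let $I$ be of type (A), and let $S_n$ be the set of non-empty sums of at most $n$ frequencies of $I$, with repetitions allowed. By (4), $v_n$ and $N_n$ have spectrum in $S_n$, and their coefficients are rational functions of $\mu$. We may therefore evaluate them beyond $\mu_0$.

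**Lemma 2.** *Let $I$ be of type (A), and let $\xi,\eta\in\mathbb R^2$ satisfy $|\eta|\le|\xi|=Q$ and $\langle\xi,\eta\rangle\ge0$. For $n\geq3$, set $\rho_n=|(n-1)\xi+\eta|$ and $\mu_n=1/W(\rho_n)$. There are arbitrarily long runs of consecutive odd integers $n$ such that*

*(i) $\mu_nW(r)>1$ for $2Q\le r<\rho_n$;*

*(ii) $\mu_nW(|\zeta|)\ne1$ for every $\zeta\in S_n$ with $|\zeta|\ne\rho_n$.*

*For such $n$, the function $N_n$ has no pole at $\mu_n$, and $\Pi_{\rho_n}N_n|_{\mu=\mu_n}$ vanishes on $Z_*(I)$.*

*Proof.* We have $(n-1)Q\le\rho_n\le nQ$. Since $W$ is positive on $[2Q,\infty)$ and eventually decreases to $0$, condition (i) holds for large $n$.

Call $n$ *bad* if (ii) fails. For large bad $n$, there is $\zeta_n\in S_n$ with $|\zeta_n|<q_c$ and $W(|\zeta_n|)=W(\rho_n)$. If $\kappa<1$, this is impossible, because $W\ge1-\kappa$ on $[0,q_c]$.

If $\kappa\ge1$, let $q_0\in[0,q_c)$ be the zero of $W$. The function $s\mapsto W(\sqrt s)$ has positive derivative at $q_0^2$. Hence $\varepsilon_n:=|\zeta_n|^2-q_0^2$ is positive and comparable to $e^{-\sigma_1^2\rho_n^2/2}$. As $\rho_{n+1}^2-\rho_n^2\ge nQ^2$, there are constants $K,c>0$ such that

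$$0<\varepsilon_{n'}\le Ke^{-cn}\varepsilon_n\qquad\text{for large bad } n<n'. \tag{5}$$

On the other hand, $\varepsilon_n$ is an integer combination, with coefficients $O(n^2)$, of $d$ fixed numbers: $q_0^2$ and the scalar products of the frequencies of $I$.

Suppose that the runs have bounded length. Then, for some $L$ and every large $N$, the interval $[N,N+L]$ contains bad integers $n_0<\dots<n_d$. Their $d+1$ coefficient vectors in $\mathbb Z^d$ are dependent. Cramer's rule gives integers $h_i=O(N^{2d})$, not all zero, with $\sum h_i\varepsilon_{n_i}=0$. Isolating the first non-zero term and using (5), we get $1=O(N^{2d}e^{-cN})$, a contradiction.

Now let $n$ satisfy (i) and (ii). The poles of $N_n$ are among the numbers $1/W(|\zeta|)$ with $\zeta\in S_{n-2}$. Such $\zeta$ have length at most $(n-2)Q<\rho_n$, so $\mu_n$ is not a pole. For $x\in Z_*(I)$, the rational function

$$v_n(x)=\sum_{\zeta\in S_n}\frac{\widehat{N_n}(\zeta)\,e_\zeta(x)}{\mu W(|\zeta|)-1}$$

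vanishes identically. By (ii), its residue at $\mu_n$ is $\mu_n\Pi_{\rho_n}N_n(x)|_{\mu=\mu_n}$. ∎

We can now prove the main result.

**Theorem 1.** *If $I$ is of type (A) or (B), its mirrors form a locally finite family, and $Z_*(I)$ is the union of these mirrors and a locally finite set of points. If non-resonance is dropped from (B), $Z_*(I)$ is still a locally finite union of lines and points.*

*Proof.* Write $c_\xi=\hat I(\xi)$.

*Step 1: for type (A), persistent arcs are straight.* Let $T$ be the set of frequencies of $I$ of length $Q$. A sum of at most $k$ frequencies of $I$ has length $kQ$ only if it consists of $k$ copies of one $\xi\in T$. By induction in (4), for $\xi\in T$,

$$\widehat{v_k}(k\xi)=b_ku_\xi^k,\qquad \widehat{N_k}(k\xi)=B_ku_\xi^k,\qquad u_\xi=\frac{c_\xi}{1-\mu W(Q)},$$

where $b_1=1$ and, for $k\ge3$,

$$B_k=\sum_{j\ge3}g_j\sum_{k_1+\dots+k_j=k}b_{k_1}\cdots b_{k_j},\qquad b_k=\frac{B_k}{\mu W(kQ)-1}. \tag{6}$$

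Apply Lemma 2 with $\eta=\xi$, so that $\rho_n=nQ$, and put $\mu=\mu_n$. By (ii), $u_\xi$ is finite. By (i), the denominators in (6) are positive for $3\le k\le n-2$. Since all $g_j$ are non-negative, induction gives $B_k\ge g_3b_{k-2}>0$ for $3\le k\le n$. Lemma 2 therefore yields

$$\sum_{\xi\in T}\big(c_\xi e_\xi(x)\big)^n=0\qquad\text{for all }x\in Z_*(I), \tag{7}$$

for arbitrarily long runs of consecutive odd $n$.

Take a run of length $\#T$. By Vandermonde's determinant, the non-zero numbers $(c_\xi e_\xi(x))^2$ cannot be pairwise distinct. Thus every $x\in Z_*(I)$ satisfies

$$e^{2i\langle\xi-\xi',x\rangle}=c_{\xi'}^2/c_\xi^2\qquad\text{for some }\xi\ne\xi'\text{ in }T.$$

These equations define a locally finite union of lines. Hence the analytic set $Z_*(I)$ has no curved arc.

*Step 2: for type (A), persistent lines are mirrors.* Choose coordinates in which the line is $x_1=0$. Set $\bar x=(-x_1,x_2)$ and, for any function $u$, set $\tilde u(x)=-u(\bar x)$. We must show that $D=I-\tilde I$ vanishes.

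By (7) and Remark 2.1, $c_{\bar\xi}^{\,n}=-c_\xi^n$ whenever $|\xi|=Q$, for two consecutive odd values of $n$. This gives $c_{\bar\xi}=-c_\xi$. Thus $I$ and $\tilde I$ have the same coefficients on the circle of radius $Q$.

Suppose that $D\ne0$, and let $E$ be its spectrum. Fix $\xi\in T$, and choose $\eta\in E$ maximising $\langle\xi,\eta\rangle$. Then $|\eta|\le Q$, and $\langle\xi,\eta\rangle\ge0$ because $E=-E$. Define $\rho_k$ as in Lemma 2.

The functions $\tilde v_k,\tilde N_k$ satisfy (4) with input $\tilde I$. Put $w_k=v_k-\tilde v_k$. The identity

$$v_{k_1}\cdots v_{k_j}-\tilde v_{k_1}\cdots\tilde v_{k_j}=\sum_{i=1}^j\tilde v_{k_1}\cdots\tilde v_{k_{i-1}}\,w_{k_i}\,v_{k_{i+1}}\cdots v_{k_j} \tag{8}$$

shows by induction that every frequency $\zeta$ of $w_k$ satisfies

$$\langle\xi,\zeta\rangle\le(k-1)Q^2+\langle\xi,\eta\rangle .$$

Every frequency $\zeta$ of $v_k$ or $\tilde v_k$ satisfies $\langle\xi,\zeta\rangle\le kQ^2$, with equality only at $\zeta=k\xi$. At that frequency, both functions have coefficient $b_ku_\xi^k$.

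Let $k=k_1+\dots+k_j$. By these inequalities, each product on the right of (8) can produce the frequency $(k-1)\xi+\eta$ in only one way. The factor $w_{k_i}$ contributes $(k_i-1)\xi+\eta$, and each other factor, of index $k_l$, contributes $k_l\xi$. Setting $\delta=\hat D(\eta)/(1-\mu W(|\eta|))$, we find that the coefficients of $w_k$ and $N_k-\tilde N_k$ at $(k-1)\xi+\eta$ are respectively

$$b_k'\,u_\xi^{k-1}\delta\qquad\text{and}\qquad B_k'\,u_\xi^{k-1}\delta,$$

where $b_1'=1$ and, for $k\ge3$,

$$B_k'=\sum_{j\ge3}jg_j\sum_{k_1+\dots+k_j=k}b'_{k_1}b_{k_2}\cdots b_{k_j},\qquad b_k'=\frac{B_k'}{\mu W(\rho_k)-1}. \tag{9}$$

Take $n$ as in Lemma 2 and put $\mu=\mu_n$. Both $Q$ and $|\eta|$ are lengths of frequencies of $I$, so $u_\xi$ and $\delta$ are finite by (ii), and they are non-zero. For $3\le k\le n-2$, we have $2Q\le\rho_k\le kQ<\rho_n$. By (i), the corresponding denominators in (6) and (9) are positive, whence $B_n'>0$.

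Thus $\Pi_{\rho_n}(N_n-\tilde N_n)\ne0$. However, $\Pi_{\rho_n}N_n$ vanishes on the line by Lemma 2, so it is odd across it by Remark 2.1. This contradiction proves that $D=0$.

*Step 3: for an infinite periodic spectrum, persistent arcs are straight.* This step adapts the argument of Bourgain and Rudnick [9] to an arbitrary frequency lattice $\Lambda$, and does not use non-resonance. By Lemma 1 and its proof, there are arbitrarily large $\rho$ for which $\Pi_\rho I$ is non-zero and vanishes on $Z_*(I)$.

Suppose that $Z_*(I)$ contains a compact arc with nowhere vanishing curvature. Let $\phi(\zeta)$ be the mean of $e_\zeta$ over this arc. Van der Corput's lemma gives $\phi(\zeta)=O(|\zeta|^{-1/2})$. Also $|\phi(\zeta)|<1$ for $\zeta\ne0$, since the arc is not straight. Hence

$$\theta:=\sup_{\zeta\in\Lambda\setminus\{0\}}|\phi(\zeta)|<1.$$

We need two classical facts about the points of $\Lambda$ on the circle $|\xi|=\rho$.

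First, their number is $O(\rho^\epsilon)$ for every $\epsilon>0$. This is trivial if no circle centred at $0$ carries more than four lattice points. Otherwise, three pairwise non-parallel lattice vectors have equal length. This forces the quadratic form of $\Lambda$ to be a multiple of an integral form, and the divisor bound for positive binary forms applies.

Second, for a fixed small $c>0$, each of these points has at most one other within distance $c\rho^{1/3}$ (Jarník). Indeed, the area of a lattice triangle is bounded below, and for a triangle inscribed in the circle it equals the product of the sides divided by $4\rho$.

Choose $\xi_0$ on the circle with $|c_{\xi_0}|$ maximal, and average $e_{-\xi_0}\Pi_\rho I$ over the arc. We obtain

$$1\le\sum_{\xi\in\Lambda,\ |\xi|=\rho,\ \xi\ne\xi_0}|\phi(\xi-\xi_0)|\le\theta+O(\rho^{\epsilon-1/6}).$$

For $\epsilon<1/6$ and large $\rho$, this is impossible.

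*Step 4: for type (B), persistent lines are mirrors.* By non-resonance, each $I_\nu$ is a planform. By Lemma 1 and Remark 2.1, it is odd across any line contained in $Z_*(I)$. The same holds for $I=\sum_\nu I_\nu$, since the series converges in $L^2_{\rm loc}$ and $I$ is continuous. ∎

**Remark 4.1.** If $I$ is of type (A) and $x\notin Z_*(I)$, some $v_n(x)$ is a non-zero rational function of $\mu$. Hence, for all but finitely many $\mu\in(0,\mu_0)$, the output vanishes at $x$ only for a discrete set of contrasts.

We next pass from single contours to the whole picture.

**Theorem 2.** *Let $I$ be an undistorted stimulus of type (A) or (B) taking both signs. Its mirrors cut the plane into the reflected copies of a tile $C$, and $I$ does not change sign in $C$. If $I$ is a planform, it is a multiple of $P_C$.*

*Proof.* By Proposition 1 and Theorem 1, $Z(I)$ consists of the mirrors and a locally finite set. As $Z(I)$ disconnects the plane, there is at least one mirror. Let $C$ be a component of the complement of the mirrors. Removing a locally finite set does not disconnect $C$, so we may assume that $I>0$ on $C$ except at isolated points.

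The family of mirrors is locally finite and invariant under its own reflections. By the classification of discrete reflection groups of the plane [12], all components are reflected copies of $C$, and $C$ is a tile, a half-plane, a sector or a half-strip.

In the last three cases, choose $x$ with $I(x)<0$ in an adjacent component, taken across the short side in the case of a half-strip. There is a direction $e$ such that $x+se\in C$ for all large $s$. But $s\mapsto I(x+se)$ is almost periodic, so it is negative for arbitrarily large $s$. Hence $C$ is a tile.

Suppose that $I$ is a planform of wavenumber $q$. If $C$ is bounded, $I$ is a non-negative Dirichlet eigenfunction of $C$, hence a multiple of $P_C$. If $C=\{0<x_1<L\}$, then $I$ is a finite sum $\sum_{k\ge1}\varphi_k(x_2)\sin(k\pi x_1/L)$. The $\varphi_k$ are bounded and satisfy

$$-\varphi_k''=(q^2-k^2\pi^2/L^2)\varphi_k .$$

Integrating $I$ against $\sin(\pi x_1/L)$ over $(0,L)$ shows that $\varphi_1>0$. This forces $q=\pi/L$, so $\varphi_1$ is constant and $\varphi_k=0$ for $k\ge2$. ∎

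Symmetry keeps the mirrors in place, but inhibition could still create new contours inside the tiles. The next result excludes this, uniformly in the contrast.

**Theorem 3.** *Let $C$ be a tile and let $q$ be the wavenumber of $P_C$. Set $p_+=e^{-\sigma_1^2q^2/2}$ and $p_-=\kappa e^{-\sigma_2^2q^2/2}$. Let $I\in C_b$ be odd across the lines bounding $C$, with $mP_C\le I\le MP_C$ on $C$ for some $0<m\le M$. If*

$$0<\mu<\min\Big\{\mu_0,\ \frac1{p_++p_-M/m}\Big\},$$

*then $\operatorname{sgn}\Psi_\mu(\gamma I)=\operatorname{sgn}I$ for every $\gamma>0$.*

*Proof.* Let $X\subset C_b$ be the subspace of functions that are odd across the lines bounding $C$. If $u\in X$ is non-negative on $C$, so is $G_s*u$. This follows from the maximum principle, since $G_{\sqrt t}*u$ is a bounded solution of the heat equation vanishing on $\partial C$.

Set $A=\gamma M/(1-\mu p_+)$, and consider the non-empty closed set

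$$\mathcal K=\{a\in X:\ 0\le a\le AP_C\text{ on }C\}.$$

For $a\in\mathcal K$, we have $f(a)\in\mathcal K$. Treating the two Gaussians separately gives $-p_-AP_C\le\omega*f(a)\le p_+AP_C$ on $C$. Therefore

$$(\gamma m-\mu p_-A)P_C\le\gamma I+\mu\omega*f(a)\le AP_C\qquad\text{on }C.$$

The constant on the left is positive by the assumption on $\mu$. The contraction in (3) thus preserves $\mathcal K$, and its fixed point is positive on $C$. Reflection gives the result on the whole plane. ∎

**Corollary.** *A spontaneous pattern is undistorted if and only if it is a multiple of $P_C$ for some tile $C$. In this case, its picture is reproduced at every positive contrast whenever*

$$0<\mu<\min\Big\{\mu_0,\ \mu_c\,\frac{\sigma_2^2-\sigma_1^2}{\sigma_2^2+\sigma_1^2}\Big\}.$$

*Every other spontaneous pattern has its zero set changed for almost every $(\mu,\gamma)\in\mathcal P$.*

*Proof.* A spontaneous pattern has mean zero, so it takes both signs and Theorem 2 applies. The proof of that theorem only uses $Z(I)=Z_*(I)$. Hence a pattern outside the list has a non-persistent zero, which gives the last assertion. For the converse, apply Theorem 3 with $m=M$, using $p_+-p_-=1/\mu_c$ and $\sigma_1^2p_+=\sigma_2^2p_-$ at $q=q_c$. ∎

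For a balanced kernel ($\kappa=1$), $\omega$ is positive exactly on the disc of radius $\sigma_1\sigma_2q_c$, where its integral is $W(q_c)$. Thus $\mu_0=\mu_c/2$, and the corollary covers all $\mu<\mu_0$ when $\sigma_2^2\ge3\sigma_1^2$.

So far the kernel has been fixed. If its width may vary, a simpler argument applies to every bounded continuous stimulus. Its curvature step is familiar from the study of uniformly dense domains [13].

**Theorem 4.** *Let $I\in C_b$ be non-zero. If $I$ is undistorted for the kernel $\omega_s=G_{s\sigma_1}-\kappa G_{s\sigma_2}$ for uncountably many $s>0$, then $Z(I)$ is a locally finite union of mirrors.*

*Proof.* Fix $x\in Z(I)$ and $\gamma>0$, and set $h(s)=G_s*f(\gamma I)(x)$. This function is bounded and analytic on $(0,\infty)$, with $h(0^+)=0$. By Proposition 1, differentiating (3) at $\mu=0$ gives $h(\sigma_1s)=\kappa h(\sigma_2s)$ for uncountably many $s$, hence for all $s$. Iterating towards $\infty$ if $\kappa<1$, and towards $0$ if $\kappa\ge1$, gives $h=0$.

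Dividing by $\gamma$ and letting $\gamma\to0$, or letting $\gamma\to\infty$, we obtain

$$G_s*I=G_s*\operatorname{sgn}I=0\quad\text{on }Z(I),\qquad s>0. \tag{10}$$

Thus $Z(I)=\bigcap_sZ(G_s*I)$ is an analytic set. Letting $s\to0$ in the identity for $\operatorname{sgn}I$ shows that $Z(I)$ has no isolated point, and that $I$ changes sign across each regular arc. At a point $x$ of such an arc with curvature $k$, writing the arc as a graph over its tangent gives

$$G_s*\operatorname{sgn}I(x)=\pm\frac{ks}{\sqrt{2\pi}}+o(s).$$

By (10), $k=0$. So $Z(I)$ is a locally finite union of lines.

Take one of them to be $x_1=0$, and let $u=G_{\sqrt t}*(I-\tilde I)$, with the notation of Step 2. This function is even in $x_1$, so (10) gives $u=\partial_1u=0$ on the line for all $t>0$. The equation $\partial_1^2u=2\partial_tu-\partial_2^2u$ shows that all its normal derivatives vanish there. By analyticity $u=0$, so $I=\tilde I$. ∎

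Theorem 4 suggests that the side conditions in (A) and (B) are only technical. We have not been able to remove them for a fixed kernel.

**Conjecture.** *The first assertion of Theorem 1 holds for every non-zero stimulus that is a trigonometric polynomial or is continuous and doubly periodic.*

## 5. Examples

*Hexagons.* The spontaneous pattern $\sum_j\cos\langle k_j,x\rangle$, with $|k_j|=q_c$, has range $[-3/2,3]$, so it has no mirror. By Theorem 1, no arc of its contours is persistent. Replacing the cosines by sines gives the equilateral kaleidoscope, which is undistorted. A linear field reproduces both patterns.

*Crossed gratings and quasi-patterns.* The non-zero Fourier coefficients of each $P_C$ have equal moduli. Hence the superposition $\cos q_cx_2+\varepsilon\cos q_cx_1$ of a funnel and a tunnel is undistorted exactly when $\varepsilon\in\{0,\pm1\}$. Since each $P_C$ is doubly periodic, a spontaneous pattern that is not doubly periodic is never undistorted.

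*Modulated funnels.* Let $\chi$ be continuous with $|\chi|\le1/2$. By Theorem 3, $(1+\chi(x_1))\cos qx_2$ is undistorted. This includes modulations localised near the fovea, which destroy the translation invariance of the funnel in V1 but keep its mirrors.

## 6. Conclusions

For a difference of Gaussians kernel and a sigmoid satisfying (2), we determined all the spontaneous patterns whose picture is reproduced on a set of parameters of positive measure. The funnels and tunnels of [3] belong to the first of five families.

The examples refine the role given to symmetry breaking in [3, 4]. A highly symmetric stimulus can be distorted, while a stimulus with broken translation symmetry need not be. For the stimuli covered by Theorem 1, what holds a contour in place is odd reflection across it.

Distortion here means any change of the picture, which is weaker than the appearance of a complementary pattern as in the MacKay effect. The shape of the distorted pictures, and a description of the isolated persistent zeroes, remain open.

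## References

[1] G. B. Ermentrout and J. D. Cowan, "A mathematical theory of visual hallucination patterns," *Biol. Cybern.* 34 (1979), 137–150.

[2] P. C. Bressloff, J. D. Cowan, M. Golubitsky, P. J. Thomas and M. C. Wiener, "Geometric visual hallucinations, Euclidean symmetry and the functional architecture of striate cortex," *Phil. Trans. R. Soc. B* 356 (2001), 299–330.

[3] C. Tamekue, D. Prandi and Y. Chitour, "Reproducing sensory induced hallucinations via neural fields," *IEEE ICIP* (2022), 3326–3330; arXiv:2207.03901.

[4] C. Tamekue, D. Prandi and Y. Chitour, "Cortical origins of MacKay-type visual illusions: A case for the non-linearity," arXiv:2212.04827.

[5] C. Tamekue, D. Prandi and Y. Chitour, "A mathematical model of the visual MacKay effect," *SIAM J. Appl. Dyn. Syst.* (2024); arXiv:2311.07338.

[6] R. Nicks, A. Cocks, D. Avitabile, A. Johnston and S. Coombes, "Understanding sensory induced hallucinations: From neural fields to amplitude equations," *SIAM J. Appl. Dyn. Syst.* 20 (2021), 1683–1714.

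[7] M. L. Agranovsky and E. T. Quinto, "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *J. Funct. Anal.* 139 (1996), 383–414.

[8] M. L. Agranovsky and E. T. Quinto, "Stationary sets for the wave equation in crystallographic domains," *Trans. Amer. Math. Soc.* 355 (2003), 2439–2451.

[9] J. Bourgain and Z. Rudnick, "On the nodal sets of toral eigenfunctions," *Invent. Math.* 185 (2011), 199–237; see also their "Restriction of toral eigenfunctions to hypersurfaces," *C. R. Math.* 347 (2009), 1249–1253.

[10] P. Bérard, "Spectres et groupes cristallographiques I: domaines euclidiens," *Invent. Math.* 58 (1980), 179–199.

[11] J. Rowlett, M. Blom, H. Nordell, O. Thim and J. Vahnberg, "Crystallographic groups, strictly tessellating polytopes, and analytic eigenfunctions," *Amer. Math. Monthly* 128 (2021), 387–406.

[12] H. S. M. Coxeter, "Discrete groups generated by reflections," *Ann. of Math.* 35 (1934), 588–621.

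[13] R. Magnanini, J. Prajapat and S. Sakaguchi, "Stationary isothermic surfaces and uniformly dense domains," *Trans. Amer. Math. Soc.* 358 (2006), 4821–4841.
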